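# Adaptive Stochastic Probes for Optimal Agnostic and Testable Learning of Halfspaces under Every Product Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial regression is the standard way to learn halfspaces from arbitrary labels, and its running time is governed by the degree needed to approximate the target. If the approximation comes as a sandwich, that is, as pointwise upper and lower bounds, the learner can also test its distributional assumption. However, known sandwiches need moment conditions on the features. Even on the uniform cube they lose logarithmic factors for one halfspace and have exponential degree for functions of several halfspaces. We construct sandwiches from a randomized procedure that measures each linear form only as precisely as needed. We prove that under every product distribution, every function of $m$ halfspaces has an $\varepsilon$-sandwich of degree $O(m^2\log^4(2m)/\varepsilon^2)$, and that degree $\Omega(m^2/\varepsilon^2)$ is necessary. For one halfspace the answer is therefore $\Theta(1/\varepsilon^2)$, and $k$-wise independence fools halfspaces with the optimal error $O(1/\sqrt k)$ whatever the marginals are. We obtain a single tester-learner for halfspaces that accepts every product distribution on $\mathbb R^n$ and reaches error $\mathrm{opt}+\varepsilon$ in time $(n/\varepsilon)^{O(1/\varepsilon^2)}$. The exponent matches the statistical query lower bound for Gaussian features.

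## 1 Introduction

Agnostic learning asks for a classifier whose error is within $\varepsilon$ of the best error, $\mathrm{opt}$, in a reference class, with no assumption on the labels. For halfspaces in $n$ dimensions, the known algorithms that run in polynomial time for fixed $\varepsilon$ restrict the distribution of the features [Kalai et al., 2008]. Independence is one of the most basic restrictions. It allows each feature to be discrete or continuous, sparse, skewed or heavy-tailed.

A learner rarely knows whether such a restriction holds. In testable learning [Rubinfeld and Vasilyan, 2023], it may reject the data, but it must be correct whenever it accepts. Gollakota et al. [2023a] showed that low-degree sandwiching polynomials make this possible. The same polynomials characterize the functions that are fooled by bounded independence [Bazzi, 2009].

Several degree bounds are known, and Table 1 lists them. Blais et al. [2010] learn halfspaces under any product distribution with degree $O(1/\varepsilon^4)$. The noise-operator argument of Feldman et al. [2020] lowers this to $O(\log(1/\varepsilon)/\varepsilon^2)$. Neither gives a sandwich. Diakonikolas et al. [2010a] give a sandwich of degree $O(\log^2(1/\varepsilon)/\varepsilon^2)$ on the uniform cube, leaving the tight order open. Gopalan et al. [2010] extend it to other well-behaved product distributions and to several halfspaces.

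| Reference | Distribution | One halfspace | Any function of $m$ halfspaces | Sandwich |
|---|---|---|---|---|
| Blais et al. [2010] | any product | $O(\varepsilon^{-4})$ | $\mathrm{poly}(m)\,\varepsilon^{-4}$ | no |
| Feldman et al. [2020] | any product | $O(\varepsilon^{-2}\log\frac1\varepsilon)$ | $O(m^2\varepsilon^{-2}\log\frac1\varepsilon)$ | no |
| Diakonikolas et al. [2010a] | uniform cube | $O(\varepsilon^{-2}\log^2\frac1\varepsilon)$ | – | yes |
| Gopalan et al. [2010] | product, with moment conditions | $\tilde O(\varepsilon^{-2})$ | $2^{O(m)}\tilde O(\varepsilon^{-2})$ | yes |
| Klivans et al. [2026] | Gaussian | $\mathrm{poly}(1/\varepsilon)$ | $\mathrm{poly}(m/\varepsilon)$ | yes |
| **Theorem 1** | **any product** | $O(\varepsilon^{-2})$ | $O(m^2\varepsilon^{-2}\log^4 2m)$ | **yes** |

*Table 1: Degrees sufficient for $L_1$ error $\varepsilon$. The second row combines the cited argument with the noise sensitivity bound of Blais et al.*

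To our knowledge, no dimension-free sandwich was known under arbitrary product distributions, even for one halfspace. The usual proof conditions on the coordinates of largest weight and treats the remaining sum as nearly Gaussian. This step loses logarithms on the cube. It fails altogether for sparse or heavy-tailed features, where any coordinate may occasionally dominate the sum. Several halfspaces bring a second difficulty: approximating each to error $\varepsilon/m$ and multiplying the results is too expensive.

We address both difficulties with noisy measurements, which we call probes. The precision of a probe is set by a truncated variance. This one quantity controls both the chance that the probe is inconclusive and the degree needed to simulate it. Most inputs are far from most boundaries, so we probe each halfspace coarsely and refine only when necessary.

**Contributions.**

1. We determine the worst-case sandwiching degree of halfspaces over product distributions up to a constant factor. For functions of $m$ halfspaces we determine it up to a factor $\log^4(2m)$. On the cube this improves the dependence on $m$ from exponential to nearly quadratic.
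2. We give a tester-learner with error $\mathrm{opt}+\varepsilon$ that accepts all product distributions without knowing their marginals. For halfspaces its exponent is $O(1/\varepsilon^2)$, which also improves the bound for ordinary agnostic learning.

## 2 Related Works

### 2.1 Bounded Independence

Smoothing with a band-limited kernel and then taking a Taylor expansion is the FT-mollification method [Kane et al., 2010; Diakonikolas et al., 2010b]. It removes the logarithms for halfspaces whose weights are all small. Kane et al. [2010] combine it with truncated inclusion–exclusion to handle large values of $p$-stable variables. Lemma 2 below extends their argument to arbitrary vector-valued summands. Gopalan et al. [2015] prove a related statement for products of unit-disk variables of small total variance. Our new steps are the pairing of this expansion with Esseen's concentration inequality, and the adaptive choice of precision. Our lower bound uses Gaussian quadrature, in the spirit of Benjamini et al. [2012].

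### 2.2 Agnostic and Testable Learning

Our learner uses the $L_1$ regression of Kalai et al. [2008], with functions of few coordinates as features, as in Blais et al. [2010]. Under the Gaussian distribution, statistical query algorithms need complexity $n^{\Omega(1/\varepsilon^2)}$ when $n$ is large in terms of $\varepsilon$ [Diakonikolas et al., 2021]. Recent Gaussian results include nearly optimal degree bounds from surface area [Pesenti et al., 2026] and proper learners [Tikhonov and Vasilyan, 2026].

Gollakota et al. [2023a] testably learn halfspaces in time $n^{\tilde O(1/\varepsilon^2)}$ for a fixed target such as the Gaussian or the uniform cube. Gollakota et al. [2023b] accept a whole family of marginals satisfying a Poincaré inequality, with the weaker error $O(\mathrm{opt})+\varepsilon$.

## 3 Preliminaries

### 3.1 Halfspaces and Sandwiches

Let $\mu$ be a product distribution on $\Omega$, where $\Omega$ is either $\mathbb R^n$ or a product of $n$ finite sets. On $\mathbb R^n$, a halfspace is $\mathbf 1[w\cdot x\ge\theta]$. On a finite product, we allow $\mathbf 1[S(x)\ge0]$ for any *additive* function $S(x)=\sum_j s_j(x_j)$. The class $\mathcal F_m$ consists of all functions $g(h_1,\dots,h_m)$ with halfspaces $h_i$ and arbitrary $g:\{0,1\}^m\to\{0,1\}$.

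A function has *degree* at most $k$ if it is a finite sum of bounded measurable functions, each depending on at most $k$ coordinates. On the cube this is the usual degree. An *$\varepsilon$-sandwich* of $f$ is a pair $p_-,p_+$ with
$$p_-\le f\le p_+\ \text{ everywhere},\qquad \mathbb E_\mu[p_+-p_-]\le\varepsilon .$$

### 3.2 Testable Learning

For a distribution on $\mathbb R^n\times\{0,1\}$, let $\mathrm{err}(h)=\Pr[h(x)\ne y]$ and $\mathrm{opt}=\inf_{f\in\mathcal F_m}\mathrm{err}(f)$. A *tester-learner* for a family $\mathcal P$ of marginals either rejects or outputs a hypothesis. It must satisfy two conditions.

- **Completeness.** If the marginal of $x$ is in $\mathcal P$, it rejects with probability at most $\delta$.
- **Soundness.** For every distribution, it outputs a hypothesis of error above $\mathrm{opt}+\varepsilon$ with probability at most $\delta$.

A tester-learner is in particular an agnostic learner under $\mathcal P$.

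### 3.3 Spread and Band-Limited Functions

Let $X,X'\sim\mu$ be independent. The *spread* of an additive function $S$ is
$$\rho(S)=\Big(\sum_j\mathbb E\min\{1,(s_j(X_j)-s_j(X_j'))^2\}\Big)^{1/2}.$$
The map $t\mapsto\rho(tS)$ is continuous and vanishes at $0$. For $t\ge1$ we have $\rho(tS)\le t\rho(S)$. We use two classical results.

**Fact 1** (Esseen's form of the Kolmogorov–Rogozin inequality [Esseen, 1968; Petrov, 1975, Ch. III]). *There is an absolute constant $C_0$ such that $\Pr[S(X)\in[a,a+1]]\le C_0/\rho(S)$ for every additive $S$ and every real $a$.*

**Fact 2** (Bernstein's inequality [Boas, 1954, Ch. 11]). *If $\kappa\in L_1(\mathbb R)$ has Fourier transform supported in $[-\Lambda,\Lambda]$, then $\|\kappa^{(a)}\|_1\le\Lambda^a\|\kappa\|_1$ for all integers $a\ge0$.*

We also use the function
$$\psi(s)=\frac{s-\sin s}{s^3}=\frac12\int_0^1(1-t)^2\cos(ts)\,dt .$$
The integral shows that $\psi$ and all its derivatives are bounded by $1$. Since $\psi$ is positive and continuous, and $s^2\psi(s)\to1$ as $|s|\to\infty$, there is an absolute constant $C_1$ with
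$$\frac1{C_1(1+s^2)}\le\psi(s)\le\frac{C_1}{1+s^2}.\tag{1}$$

## 4 Learning with Adaptive Stochastic Probes

### 4.1 Adaptive Stochastic Probes

Let $\Omega$ be finite and let $f=g(h_1,\dots,h_m)$ with $h_i=\mathbf 1[S_i\ge0]$. Fix a parameter $b\ge1$, which will be of order $1/\varepsilon$, and put
$$L=\lceil\log_2m\rceil,\qquad M=mb(L+1),\qquad \Lambda=8(L+2).$$

We first arrange that each $S_i$ can be scaled to large spread. Because $\Omega$ is finite, adding a small positive constant to each $S_i$ ensures $|S_i|\ge\gamma>0$ everywhere without changing $h_i$. Append $N_0>2b^24^L$ independent uniform bits as dummy coordinates, and add $\gamma/(2N_0)$ times their sum to each $S_i$. No sign changes, and now $\lim_{t\to\infty}\rho(tS_i)^2\ge N_0/2$. A sandwich on the enlarged space gives one on $\Omega$, with the same degree and gap, by averaging over the dummy bits.

By continuity, there are positive multiples $T_{i,l}$ of $S_i$ with
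$$\rho(T_{i,l})=b2^l,\qquad l=0,\dots,L.$$
The *probe* of $h_i$ at level $l$ returns $T_{i,l}(x)+Z_{i,l}$ and has *cost* $b2^l$. The noise variables $Z_{i,l}$ are independent, with density
$$\kappa(z)\propto\Big(\frac{\sin4z}{4z}\Big)^{2(L+2)} .$$
The Fourier transform of $\kappa$ is supported in $[-\Lambda,\Lambda]$. Algorithm 1 uses the probes to guess $f(x)$. It appears only in the analysis.

> **Algorithm 1: Probe$(x)$**
> 1. For each $i$, probe $h_i$ at levels $0,1,\dots,L$, stopping at the first value outside $[-1,1]$.
> 2. Set $y_i=1$ if that value exceeds $1$, and $y_i=0$ if it is below $-1$.
> 3. Abort if some $i$ has no such value, or if the total cost exceeds $M$.
> 4. Output $g(y_1,\dots,y_m)$.

Let $a_0(x)$ and $a_1(x)$ be the probabilities that Algorithm 1 outputs $0$ and $1$. Define
$$w(x)=C_12^{-L}\sum_{i=1}^m\sum_{l=0}^L\psi(T_{i,l}(x)),\qquad \varphi_-=a_1-w,\qquad \varphi_+=1-a_0+w.\tag{2}$$
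The term $w$ bounds the probability of a wrong output. The pair $\varphi_\pm$ is a smooth sandwich of $f$, which we later replace by one of low degree.

### 4.2 The Tester-Learner

Write
$$K(m,\varepsilon)=\lceil Cm^2\log^4(2m)/\varepsilon^2\rceil,$$
where the absolute constant $C$ is fixed by Theorem 1. Algorithm 2 replaces each feature by its rank. This makes every product distribution look like the uniform distribution on a grid, so one test serves for all of them.

> **Algorithm 2: TestAndLearn$(m,\varepsilon,\delta)$**
>
> Put $k=K(2m,\varepsilon)$, $q=\lceil3mn/\varepsilon\rceil$ and $\eta=(2n+1)^{-k}$. Draw $N=(nq)^{\Theta(k)}\log(1/\delta)$ examples, with $N$ a multiple of $q$. Attach an independent uniform $u\in[0,1]^n$ to each.
> 1. *Rank the features.* For each $j$, sort the pairs $(x_j,u_j)$ lexicographically and cut them into $q$ equal groups. The last pairs of the first $q-1$ groups are the cut points. For any $(x,u)$, let $c_j(x,u)\in[q]$ be one plus the number of cut points strictly below $(x_j,u_j)$.
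> 2. *Test.* Reject if, for some $J\subseteq[n]$ with $|J|\le k$ and some $a\in[q]^J$, the fraction of examples with $c_J=a$ lies outside $(1\pm\eta)q^{-|J|}$.
> 3. *Regress.* By linear programming, find $p:[q]^n\to\mathbb R$ of degree at most $k$ that minimizes the sample mean of $|y-p(c)|$.
> 4. *Round.* Choose $t$ to minimize the sample error of $h_u(x)=\mathbf 1[p(c(x,u))>t]$.
> 5. *Fix the tie-breaking.* Draw $O(\log(1/\delta)/\varepsilon)$ values of $u$, and output the best $h_u$ on a fresh sample of size $N$.

## 5 Approximation Analysis

We split the gap of the final sandwich $p_\pm$ using the smooth pair in (2):
$$\mathbb E[p_+-p_-]=\underbrace{\mathbb E[\varphi_+-\varphi_-]}_{\text{error due to probing}}+\underbrace{\mathbb E[p_+-\varphi_+]+\mathbb E[\varphi_--p_-]}_{\text{error due to truncation}} .$$
Lemmas 1 and 2 bound the two parts for finite $\Omega$. Lemma 3 passes to real features. The proofs are in the Appendix, and all implied constants are absolute.

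**Lemma 1 (Error due to probing).** *We have $\varphi_-\le f\le\varphi_+$ everywhere, and $\mathbb E[\varphi_+-\varphi_-]=O(1/b)$.*

**Lemma 2 (Error due to truncation).** *There is an absolute constant $C_2\ge1$ with the following property. Let $T_1,\dots,T_r$ be additive functions on a finite product space with $\sum_a\rho(T_a)\le B$. Let $\Phi:\mathbb R^r\to\mathbb R$ be smooth, with $|\partial^\alpha\Phi|\le1$ for every multi-index $\alpha$, including $\alpha=0$. For every even $k\ge\max\{r,C_2B^2\}$ there are functions $p$ and $E$ of degree at most $2k$ such that*
$$|\Phi(T_1,\dots,T_r)-p|\le E\ \text{ everywhere},\qquad \mathbb E[E]\le2\cdot3^{-k}.$$

**Remark 1.** By Fact 1, a probe of spread $\rho$ is inconclusive with probability $O(1/\rho)$. By Lemma 2, it can be simulated in degree $O(\Lambda^2\rho^2)$. For one halfspace $\Lambda$ is a constant, so no logarithm is lost.

**Lemma 3 (Error due to bucketing).** *For each $j$, fix $-\infty=\tau_{j,0}<\tau_{j,1}\le\dots\le\tau_{j,q-1}<\tau_{j,q}=\infty$. For every $f\in\mathcal F_m$ on $\mathbb R^n$ there are $f^\downarrow\le f^\uparrow$ in $\mathcal F_{2m}$ on $[q]^n$ such that*
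$$f^\downarrow(c)\le f(x)\le f^\uparrow(c)\quad\text{whenever }\tau_{j,c_j-1}\le x_j\le\tau_{j,c_j}\text{ for all }j,$$
*and $\mathbb E[f^\uparrow-f^\downarrow]\le3mn/q$ under the uniform distribution.*

These lemmas give the main result.

**Theorem 1 (Sandwiching degree).** *Under every product distribution, for every $\varepsilon\in(0,1)$, every $f\in\mathcal F_m$ has an $\varepsilon$-sandwich of degree at most $K(m,\varepsilon)$. Under the standard Gaussian distribution, there is also an $\varepsilon$-sandwich by ordinary polynomials of total degree at most $K(m,\varepsilon)$.*

The mean of a function of degree $k$ depends only on the $k$-wise marginals, so the following is immediate.

**Corollary 1 (Bounded independence).** *Let $Y_1,\dots,Y_n$ be $k$-wise independent real random variables. Let $X_1,\dots,X_n$ be independent with the same marginals. Then $|\mathbb Ef(Y)-\mathbb Ef(X)|=O(m\log^2(2m)/\sqrt k)$ for all $f\in\mathcal F_m$. In particular,*
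$$\sup_\theta\Big|\Pr\Big[\sum_jY_j\ge\theta\Big]-\Pr\Big[\sum_jX_j\ge\theta\Big]\Big|=O(1/\sqrt k).$$

**Theorem 2 (Lower bound).** *Let $\varepsilon\le1/4$. Suppose that, in every dimension, every $f\in\mathcal F_m$ has an $\varepsilon$-sandwich of degree at most $k$ on the uniform cube. Then $k+1\ge(3m/(64\varepsilon))^2$.*

**Theorem 3 (Testable learning).** *Let $\varepsilon,\delta\in(0,1/2)$. Algorithm 2, run with accuracy $\varepsilon/11$, is a tester-learner for $\mathcal F_m$ and the family of all product distributions on $\mathbb R^n$. Its running time is*
$$(nm/\varepsilon)^{O(m^2\log^4(2m)/\varepsilon^2)}\,\mathrm{polylog}(1/\delta).$$
*Completeness holds more generally whenever the features are $k$-wise independent, for the $k$ used by the algorithm.*

**Remark 2.** For one halfspace and $\varepsilon\ge1/n$, the time is $n^{O(1/\varepsilon^2)}$ at constant confidence. This matches the statistical query lower bound of Diakonikolas et al. [2021], which already holds when the marginal is known to be Gaussian and no test is required.

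## 6 Conclusion

We have shown that halfspaces have sandwiches of degree $O(1/\varepsilon^2)$ under every product distribution, and that this is tight on the cube. A rank test turns the bound into one tester-learner for all product distributions. For functions of $m$ halfspaces, the upper and lower bounds differ by a factor $\log^4(2m)$, which we have not removed. The learner is improper, and we leave a proper version open.

## A Detailed Proofs

### A.1 Proof of Lemma 1

*Noise tail.* Put $\nu=L+2$. We have $(\sin y)/y\ge5/6$ for $|y|\le1$, and $|(\sin y)/y|\le1/|y|$ always. Substituting $y=4z$ gives, for $s\ge1$,
$$\Pr[|Z|\ge s]\le\frac{2(4s)^{1-2\nu}/(2\nu-1)}{2(5/6)^{2\nu}}=\frac{4\,(0.3)^{2\nu}}{2\nu-1}\,s^{1-2\nu}\le2^{-L}s^{-2}.$$

*Pointwise bounds.* Fix $x$, and draw all $Z_{i,l}$ in advance. The probe $(i,l)$ can set $y_i\ne h_i(x)$ only if $|Z_{i,l}|\ge1+|T_{i,l}(x)|$. By the tail bound and (1), this has probability at most $C_12^{-L}\psi(T_{i,l}(x))$. So Algorithm 1 outputs $1-f(x)$ with probability at most $w(x)$.

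If $f(x)=0$, this gives $\varphi_-(x)\le0$, and $\varphi_+(x)\ge0$ holds because $a_0\le1$. If $f(x)=1$, it gives $\varphi_+(x)\ge1$, and $\varphi_-(x)\le1$ holds because $a_1\le1$.

*The gap.* For $x\sim\mu$,
$$\mathbb E[\varphi_+-\varphi_-]=\Pr[\text{abort}]+2\,\mathbb Ew .$$
Summing Fact 1 over unit intervals and using (1) gives $\mathbb E\psi(T_{i,l})=O(1/(b2^l))$. Since $2^{-L}m\le1$, we get $\mathbb Ew=O(1/b)$.

Conditioning on the noise and applying Fact 1 gives
$$\Pr\big[|T_{i,l}+Z_{i,l}|\le1\big]\le\frac{2C_0}{b2^l}.\tag{3}$$
Taking $l=L$, the probability that some halfspace remains unresolved is at most $2C_0m/(b2^L)\le2C_0/b$.

The probes at level $0$ cost $mb$ in total, so the budget cannot be exceeded when $L=0$. A probe at level $l\ge1$ is made only if the preceding one was inconclusive. By (3), the expected cost of all such probes is at most
$$m\sum_{l=1}^Lb2^l\cdot\frac{2C_0}{b2^{l-1}}=4C_0mL .$$
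The budget is exceeded only if this cost is above $mbL$. By Markov's inequality, that has probability at most $4C_0/b$. Hence $\Pr[\text{abort}]\le6C_0/b$. ∎

### A.2 Proof of Lemma 2

*Step 1: large and small summands.* Write $T=(T_1,\dots,T_r)=\sum_jt_j(x_j)$ with $t_j(x_j)\in\mathbb R^r$. Since $\min\{1,\|v\|_1\}\le\sum_a\min\{1,|v_a|\}$, Minkowski's inequality gives
$$\sum_j\mathbb E\min\{1,\|t_j(X_j)-t_j(X_j')\|_1^2\}\le B^2 .$$
By averaging over $X'$, there is a point $z$ for which $v_j=t_j(x_j)-t_j(z_j)$ satisfies $\sum_j\mathbb E\min\{1,\|v_j\|_1^2\}\le B^2$. Put
$$\beta_j=\mathbf 1[\|v_j\|_1>1],\qquad \xi_j=(1-\beta_j)v_j-\mathbb E[(1-\beta_j)v_j],\qquad Y=\sum_j\xi_j .$$
Then $T=t_0+\sum_j\beta_jv_j+Y$ for a constant vector $t_0$, and $\sum_j\mathbb E\beta_j\le B^2$.

For $\sigma\in\{\pm1\}^r$, the variables $\langle\sigma,\xi_j\rangle$ are independent, centered and bounded by $2$. Their variances sum to at most $B^2$. From $e^s\le1+s+s^2e^{|s|}$ we get, for every $I\subseteq[n]$ and $\lambda>0$,
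$$\mathbb E\exp\Big(\lambda\sum_{j\in I}\langle\sigma,\xi_j\rangle\Big)\le\exp(\lambda^2e^{2\lambda}B^2).\tag{4}$$

*Step 2: Taylor expansion in the small part.* For $v\in\mathbb R^r$, define
$$P(v)=\sum_{|\alpha|<k}\partial^\alpha\Phi(t_0+v)\frac{Y^\alpha}{\alpha!},\qquad R=\frac1{k!}\sum_{\sigma\in\{\pm1\}^r}\langle\sigma,Y\rangle^k .$$
The function $R$ has degree at most $k$. Since $k$ is even, $R\ge\|Y\|_1^k/k!$. Taylor's theorem therefore gives, for every $v$,
$$|\Phi(t_0+v+Y)-P(v)|\le R,\qquad\text{and hence}\qquad|P(v)|\le1+R.\tag{5}$$

*Step 3: inclusion–exclusion in the large part.* For $I,J\subseteq[n]$, put
$$H(I)=P\Big(\sum_{j\in I}\beta_jv_j\Big),\qquad \hat H(J)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}H(I),\qquad p=\sum_{|J|<k}\hat H(J).$$
Each $H(I)$ has degree at most $|I|+k$, so $p$ has degree at most $2k$.

Let $A=\{j:\beta_j=1\}$. Möbius inversion gives $H([n])=\sum_J\hat H(J)$, and $\hat H(J)=0$ unless $J\subseteq A$. So $p=H([n])$ when $|A|<k$.

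When $|A|\ge k$, every subset of $A$ of size $a<k$ extends to one of size $k$, so $\binom{|A|}a\le\binom{|A|}k\binom ka$. With (5), this gives
$$|H([n])-p|\le(1+R)\Big(1+\sum_{a<k}2^a\binom{|A|}a\Big)\le3^k\binom{|A|}k(1+R).$$
In both cases $|\Phi(T)-p|\le E$, where
$$E=R+3^k(1+R)\sum_{|J|=k}\prod_{j\in J}\beta_j .$$
This function has degree at most $2k$.

*Step 4: the mean of $E$.* For even $k$ we have $s^k/k!\le\lambda^{-k}\cosh(\lambda s)$. By symmetry in $\sigma$,
$$R\le\lambda^{-k}\sum_\sigma e^{\lambda\langle\sigma,Y\rangle}.$$
Take $\lambda=8$ in (4). Since $r\le k$, for large enough $C_2$,
$$\mathbb ER\le4^{-k}\exp(64e^{16}B^2)\le3^{-k}.$$

Next fix $J$ with $|J|=k$, condition on $x_J$, and take $\lambda=1$. The coordinates in $J$ contribute at most $2k$ to $\langle\sigma,Y\rangle$. So $\mathbb E[R\mid x_J]\le2^ke^{2k+8B^2}\le e^{4k}$. Also,
$$\sum_{|J|=k}\prod_{j\in J}\mathbb E\beta_j\le\frac{B^{2k}}{k!}\le\Big(\frac{eB^2}k\Big)^k .$$
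The second term of $E$ thus has mean at most $2(3e^5B^2/k)^k$. This is at most $3^{-k}$ for large enough $C_2$. ∎

### A.3 Proof of Lemma 3

Consider one halfspace $h=\mathbf 1[w\cdot x\ge\theta]$. For $1<a<q$, let $s_j^-(a)$ and $s_j^+(a)$ be the minimum and maximum of $w_jx_j$ on $[\tau_{j,a-1},\tau_{j,a}]$. For $a\in\{1,q\}$, put $s_j^\pm(a)=\pm W$. Define
$$h^\pm(c)=\mathbf 1\Big[\sum_js_j^\pm(c_j)\ge\theta\Big].$$
Choose $W$ so large that $h^+=1$ and $h^-=0$ whenever some $c_j\in\{1,q\}$. Then $h^-(c)\le h(x)\le h^+(c)$ for all $x$ in the box indexed by $c$.

Pass from $h^-$ to $h^+$ by replacing $s_j^-$ with $s_j^+$, one coordinate at a time. Step $j$ changes the value only if $t\in(s_j^-(c_j),s_j^+(c_j)]$, for a number $t$ determined by the other coordinates. These half-open intervals are pairwise disjoint for $1<c_j<q$. So at most three values of $c_j$ cause a change, and $\mathbb E[h^+-h^-]\le3n/q$.

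Let $f^\downarrow(c)$ and $f^\uparrow(c)$ be the minimum and maximum of $g(y)$ over all $y$ with $h_i^-(c)\le y_i\le h_i^+(c)$ for every $i$. Both are functions of $2m$ halfspaces. They differ only where $h_i^-\ne h_i^+$ for some $i$. A union bound finishes the proof. ∎

### A.4 Proof of Theorem 1

*Finite spaces.* A run of Algorithm 1 that does not abort is described by the stopping level and the answer for each $i$. There are at most $(2L+2)^m\le2^{m(L+1)}$ such descriptions. Both $a_0$ and $a_1$ are sums of their probabilities.

Fix one description. Its probability is a product, over the probes made, of factors $u(T_{i,l}(x))$. Here $u(s)=\int_I\kappa(y-s)\,dy$, and $I$ is one of $(-\infty,-1)$, $[-1,1]$ and $(1,\infty)$. Fact 2 gives $|u^{(a)}|\le\Lambda^a$ for all $a\ge0$.

The probability is therefore a function $\Phi$ of at most $m(L+1)$ additive functions $\Lambda T_{i,l}$, with $|\partial^\alpha\Phi|\le1$ for all $\alpha$. Since the run stays within budget, the spreads of these additive functions sum to at most $B=\Lambda M$. Each $\psi(T_{i,l})$ also meets the hypotheses of Lemma 2 with this $B$, because $b2^l\le2mb\le B$.

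Let $k$ be the least even integer with $k\ge C_2B^2$. Then $k\ge m(L+1)$ and $k\ge b$. Apply Lemma 2 to every term of (2). Replace the term by $p+E$ or $p-E$, choosing the sign so that $\varphi_+$ increases and $\varphi_-$ decreases. By Lemma 1, the result is a sandwich of $f$ with gap at most
$$O(1/b)+4\cdot3^{-k}\big(2^{m(L+1)}+2C_1(L+1)\big)=O(1/b)+O((2/3)^k)=O(1/b).$$
Its degree is at most $2k=O(m^2b^2(L+2)^4)$. Take $b$ to be a large constant times $1/\varepsilon$.

*Real features.* Let $q=\lceil9mn/\varepsilon\rceil$. Let $F_j$ be the distribution function of $x_j$, and put $\tau_{j,a}=\inf\{s:F_j(s)\ge a/q\}$ for $1\le a<q$. With independent uniform $u_j\in[0,1]$, set
$$U_j=F_j(x_j-)+u_j\big(F_j(x_j)-F_j(x_j-)\big),\qquad c_j=\lceil qU_j\rceil .$$
Each $U_j$ is uniform on $[0,1]$. So $c$ is uniform on $[q]^n$, and $\tau_{j,c_j-1}\le x_j\le\tau_{j,c_j}$ almost surely. Redefine $c_j(x_j,u_j)$ on a null set so that this always holds.

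Apply Lemma 3, and then the finite case with gap $\varepsilon/3$ to $f^\downarrow$ and $f^\uparrow$. This gives $p_-\le f^\downarrow$ and $p_+\ge f^\uparrow$ with $\mathbb E[p_+-p_-]\le\varepsilon$. The functions $x\mapsto\mathbb E_u\,p_\pm(c(x,u))$ have no larger degree and form an $\varepsilon$-sandwich of $f$.

*Ordinary polynomials for the Gaussian.* Let $G$ be standard Gaussian in $\mathbb R^n$. Let $G_N$ be the vector of normalized sums of $n$ blocks of $N$ uniform signs.

**Lemma 4.** *Let $F:\mathbb R^n\to\{0,1\}$. Suppose that for all large $N$, the function $F(G_N)$ on the cube has an upper bound of degree at most $k$ and mean at most $\alpha$. Then there is an ordinary polynomial $P\ge0$ of total degree at most $k$ with $\mathbb EP(G)\le\alpha$ and $P\ge1$ on the interior of $\{F=1\}$.*

*Proof.* Average the upper bound over permutations within each block. The result has the form $P_N(G_N)$ for a polynomial $P_N$ of total degree at most $k$. It satisfies $P_N\ge F$ on the support of $G_N$, and $\mathbb EP_N(G_N)\le\alpha$.

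These supports become dense, and the moments of $G_N$ converge to those of $G$. If the coefficients of $P_N$ were unbounded, a normalized subsequence would converge to a nonzero, nonnegative polynomial of Gaussian mean zero. This is impossible. So a subsequence of $P_N$ converges, and its limit has the stated properties. ∎

Let $f=g(h_1,\dots,h_m)$, where we may assume that all $w_i\ne0$. Define $F(x)$ as the maximum of $g(y)$ over all $y$ with
$$\mathbf 1[w_i\cdot x\ge\theta_i+\gamma]\le y_i\le\mathbf 1[w_i\cdot x\ge\theta_i-\gamma]\quad\text{for every }i .$$
Then $F\in\mathcal F_{2m}$, and $\{f=1\}$ lies in the interior of $\{F=1\}$. For small $\gamma>0$ and large $N$, the central limit theorem gives $\mathbb EF(G_N)\le\mathbb Ef(G)+\varepsilon/4$.

The finite case with gap $\varepsilon/4$, followed by Lemma 4, gives a polynomial $P\ge f$ with $\mathbb E[P-f]\le\varepsilon/2$. The same argument for $1-f$ gives the lower polynomial. Finally, choose $C$ large enough for all three cases. ∎

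### A.5 Proof of Theorem 2

Take the Gauss–Hermite quadrature rule with $k+2$ nodes for a standard Gaussian $G$ on $\mathbb R$. Its weights are positive, and it is exact up to degree $2k+3$. By Chebyshev's inequality, the nodes in $[-2,2]$ have total weight at least $3/4$.

The nodes are the zeros of a solution of $y''+(k+5/2-x^2/4)y=0$. By Sturm comparison, they are at least $\pi/\sqrt{k+5/2}$ apart. So at most $4\sqrt{k+1}$ of them lie in $[-2,2]$. Hence some set $Q$ of at most $\lceil m/2\rceil$ nodes has total weight
$$\omega\ge\frac34\min\Big\{1,\frac m{8\sqrt{k+1}}\Big\}.$$

Let $F$ be the indicator of the union of the intervals of a small radius $\gamma$ around the nodes of $Q$. This union has at most $m+1$ endpoints. So $F(G_N)$ is either in $\mathcal F_m$ or a difference of two members of $\mathcal F_m$. By hypothesis, it has an upper bound of degree at most $k$ and mean at most $\mathbb EF(G_N)+2\varepsilon$. For large $N$, this mean is at most $m\gamma+2\varepsilon$.

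Lemma 4 gives a polynomial $P\ge0$ of degree at most $k$ with $P\ge1$ on $Q$. Exactness of the quadrature yields
$$\omega\le\mathbb EP(G)\le m\gamma+2\varepsilon .$$
Letting $\gamma\to0$ gives $\omega\le2\varepsilon$. Since $2\varepsilon<3/4$, it follows that $2\varepsilon\ge3m/(32\sqrt{k+1})$. ∎

### A.6 Proof of Theorem 3

Here $\varepsilon$ is the parameter of Algorithm 2, and we prove the error bound $\mathrm{opt}+11\varepsilon$. Write $\hat{\mathbb E}$ for the sample mean and $\mathbb E$ for the uniform mean on $[q]^n$. Put $V=(nq+1)^k$. This bounds both the number of tests and the dimension of the space of functions of degree at most $k$. The running time is polynomial in $N$ and $V$.

*Completeness.* Suppose the features are $k$-wise independent, and fix $J$ and $a$ as in Step 2. The orderings of the sample by the coordinates in $J$ are independent uniform permutations. The examples with $c_J=a$ therefore form an intersection of $|J|$ independent uniform subsets of size $N/q$.

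Intersect these subsets one at a time, and let $\zeta=\eta q^{-k}/k$. By Hoeffding's inequality for sampling without replacement, each step divides the current fraction by $q$ up to additive error $\zeta$, except with probability $2e^{-2\zeta^2N}$. The total error is at most $k\zeta\le\eta q^{-|J|}$. So the algorithm rejects with probability at most $2kVe^{-2\zeta^2N}\le\delta$.

*Soundness on the sample.* Suppose the test passes, and let $f\in\mathcal F_m$. Apply Lemma 3 with the feature values of the cut points, and then Theorem 1 on $[q]^n$. This gives $p_\pm$ of degree at most $k$ with
$$p_-(c(x,u))\le f(x)\le p_+(c(x,u))\quad\text{for all }x,u .$$
Their difference $D=p_+-p_-$ is nonnegative on $[q]^n$ and satisfies $\mathbb ED\le3\varepsilon$.

Write the Hoeffding decomposition
$$D=\sum_{|J|\le k}D_J,\qquad D_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\mathbb E[D\mid c_I].$$
Each $D_J$ depends only on $c_J$, and $\mathbb E|D_J|\le2^{|J|}\mathbb ED$. The test ensures $|\hat{\mathbb E}D_J-\mathbb ED_J|\le\eta\,\mathbb E|D_J|$. Since $\sum_{|J|\le k}2^{|J|}\le(2n+1)^k$, we obtain $\hat{\mathbb E}D\le2\,\mathbb ED\le6\varepsilon$.

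The regression solution $p$ therefore satisfies
$$\hat{\mathbb E}|y-p|\le\hat{\mathbb E}|y-p_+|\le\hat{\mathbb E}|y-f|+6\varepsilon .$$
For $t$ uniform on $[0,1]$, we have $\Pr_t[\mathbf 1[p>t]\ne y]\le|y-p|$. So the sample error after Step 4 obeys the same bound.

*Generalization.* Fix $f\in\mathcal F_m$ with $\mathrm{err}(f)\le\mathrm{opt}+\varepsilon$ before sampling. By Hoeffding's inequality, its sample error is at most $\mathrm{opt}+2\varepsilon$, except with probability $\delta/4$.

Now consider all maps $(x,u)\mapsto h_u(x)$ that Step 4 could produce. On $2N$ points, the cut points can be placed in at most $(2N+1)^{nq}$ distinct ways. For each placement, Sauer's lemma allows at most $(2N+1)^V$ labelings. By the Vapnik–Chervonenkis inequality, the sample and true errors of all these maps agree within $\varepsilon$, except with probability $\delta/4$. Outside these two events, acceptance implies
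$$\mathbb E_u\,\mathrm{err}(h_u)\le\mathrm{opt}+9\varepsilon .$$

By Markov's inequality, a random $u$ has $\mathrm{err}(h_u)\le\mathrm{opt}+10\varepsilon$ with probability at least $\varepsilon/(1+\varepsilon)$. Step 5 draws such a $u$, except with probability $\delta/4$. Selection on the fresh sample loses at most another $\varepsilon$, except with probability $\delta/4$. ∎
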